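\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\one{\mathbf 1}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cX{\mathcal X}
\def\cV{\mathcal V}

\begin{document}

\title[Pole placement by polynomials in a realization matrix]
{Pole placement by polynomials in a realization matrix
and spaces spanned by matrices of rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square realization matrix $L$ generates a family of systems, realized
by the polynomials in $L$. We ask where the poles of these systems can
lie. If the eigenvalues of $L$ are distinct, we show that every spectrum
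is attained by the state matrix of some member of the family.

\noindent
The underlying result extends Friedland's additive inverse eigenvalue
theorem from the diagonal matrices to every space which contains the
identity and is spanned by matrices of rank one. Neither the matrix being
perturbed nor the target spectrum has to be generic.

\noindent
We then require the new realization to be minimal as well. It suffices to
test a single target, with all poles at the origin. For scalar systems we
determine all cases of failure: in each degree they form finitely many
families.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}

Consider an $m\times m$-valued rational function with no pole at
infinity, together with a state space realization,
\begin{equation}\label{eq:L}
F(s)=C(sI-A)^{-1}B+D,
\qquad\qquad
L=\left(\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right).
\end{equation}
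Here $A\in\C^{n\times n}$, $n,m\geq1$, and we put $N:=n+m$. The
realization is {\em minimal} if $n$ is the McMillan degree of $F$, or
equivalently if it is controllable and observable, see e.g.
\cite[Chapter 6]{Ka}. The poles of $F$ are then the eigenvalues of $A$.
\vskip 0.2cm

For a scalar complex polynomial $\psi$, partition $\psi(L)$ in the same
way,
\[
\psi(L)=\left(\begin{array}{c|c}A_\psi&B_\psi\\ \hline
C_\psi&D_\psi\end{array}\right),
\]
and let $F_\psi$ be the function it realizes. This family of systems was
proposed by Alpay and Lewkowicz. They showed in
\cite[Proposition 1.3]{AL} that
\begin{equation}\label{eq:AL}
{\rm spect}(A_\psi)\cap{\rm spect}(\psi(L))=\emptyset
~\Longrightarrow~\psi(L)\text{ is minimal}
~\Longrightarrow~L\text{ is minimal}.
\end{equation}
One of the two spectra in \eqref{eq:AL} is given by the spectral mapping
theorem. Our question concerns the other: {\em which spectra does
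$A_\psi$ attain as $\psi$ varies?}
\vskip 0.2cm

Denote by $\cP$ the space of polynomials of degree less than $N$, and by
$\cQ\cong\C^n$ the set of monic polynomials of degree $n$. By the
Cayley-Hamilton Theorem, the question is for which $\phi\in\cQ$ the
equation
\begin{equation}\label{eq:main}
\det(sI-A_\psi)=\phi(s)
\end{equation}
has a solution $\psi\in\cP$. We state here our three main results. The
first one requires nothing of the eigenvectors of $L$.

\begin{theorem}\label{Th:Family}
Assume that $L$ in \eqref{eq:L} has $N$ distinct eigenvalues.
\begin{itemize}
\item[(i)] Equation \eqref{eq:main} is solvable for every $\phi\in\cQ$.
Each irreducible component of the set of its solutions in $\cP$ has
dimension $m$.
\item[(ii)] There is an $n$-dimensional subspace of $\cP$ which, for
every $\phi\in\cQ$, contains exactly $n!$ solutions, counted with
multiplicity.
\end{itemize}
Conversely, if $n\geq2$ and $L$ has a multiple eigenvalue, then {\rm (i)}
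fails for some $N\times N$ matrix similar to $L$.
\end{theorem}

Complex coefficients are needed even for real $L$. For instance, if $L$
is real symmetric and $\psi$ is real, then the spectrum of $A_\psi$ is
real.
\vskip 0.2cm

When the eigenvalues of $L$ are distinct, the matrices $A_\psi$ form a
space which contains $I_n$ and is spanned by matrices of rank one. The
second result says that these two properties suffice, even in the
presence of an arbitrary additive term.

\begin{theorem}\label{Th:RankOne}
Let $\cX\subset\C^{n\times n}$ be a linear space spanned by matrices of
rank one, with $I_n\in\cX$. Then for every $A_0\in\C^{n\times n}$ and
every $\phi\in\cQ$ there exists $X\in\cX$ such that
\[
\det(sI-A_0-X)=\phi(s).
\]
Each irreducible component of the set of solutions has codimension $n$ in
$\cX$. Moreover, there is an $n$-dimensional subspace of $\cX$,
independent of $A_0$ and $\phi$, containing exactly $n!$ solutions,
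counted with multiplicity.
\end{theorem}

A solution of \eqref{eq:main} may yield a non-minimal realization, in
which case part of $\phi$ cancels in $F_\psi$. The pole configurations of
full degree in the family are described by
\[
\Omega(L):=\{\det(sI-A_\psi)~:~\psi\in\cP,~\psi(L)\text{ is minimal}\}
\subset\cQ.
\]

For scalar systems we need one more notion. Let $m=1$ and let $L$ be
minimal. As recalled in Section \ref{sec:Minimal}, the distinct
eigenvalues $\mu_1,\ldots,\mu_q$ of $L$ are then the fixed points of $F$.
Their indices
\begin{equation}\label{eq:w}
w_i:=\mathop{\rm Res}\limits_{s=\mu_i}\frac{1}{s-F(s)}
\end{equation}
sum to one. We call $F$ {\em exceptional} if $q=n+1$, all the $w_i$ are
rational, and their least common denominator $\delta$ satisfies
\begin{equation}\label{eq:exc}
\delta\sum_{w_i>0}w_i\leq n.
\end{equation}

\begin{theorem}\label{Th:Minimal}
Let $L$ in \eqref{eq:L} be minimal.
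\begin{itemize}
\item[(a)] Assume that $L$ has $N$ distinct eigenvalues. Then $\Omega(L)$
is a non-empty Zariski open subset of $\cQ$, and $\Omega(L)=\cQ$ if and
only if $s^n\in\Omega(L)$. If in addition $L$ is normal, then
$\Omega(L)=\cQ$.
\item[(b)] Assume that $m=1$, with multiple eigenvalues allowed. Then
\eqref{eq:main} is solvable for every $\phi\in\cQ$, and the following
three conditions are equivalent.
\begin{itemize}
\item[(i)] $\Omega(L)=\cQ$.
\item[(ii)] $s^n\in\Omega(L)$.
\item[(iii)] $F$ is not exceptional.
\end{itemize}
\end{itemize}
\end{theorem}

Section \ref{sec:Motivation} compares these statements with earlier work.
Section \ref{sec:Multi} contains the main step, a dimension theorem for
multiaffine polynomials. Theorems \ref{Th:Family} and \ref{Th:RankOne}
are deduced from it in Section \ref{sec:Proof}, and Theorem
\ref{Th:Minimal} is proved in Section \ref{sec:Minimal}.

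\section{Motivation}\label{sec:Motivation}

{\bf 1. The additive inverse eigenvalue problem}\quad
When $\cX$ is the space of diagonal matrices, Theorem \ref{Th:RankOne} is
Friedland's theorem \cite{F1}, \cite{F3}. Byrnes and Wang \cite{BW}
determined the matrix Lie algebras for which every $A_0$ can be given
every spectrum. For a general linear space $\cX$, Helton, Rosenthal and
Wang \cite{HRW} proved that a {\em generic} $A_0$ can be given a
{\em generic} spectrum if and only if $\dim\cX\geq n$ and the trace does
not vanish on $\cX$. See also \cite{KRW} for generic matrix pencils.
\vskip 0.2cm

These results do not decide \eqref{eq:main}. There $A_0=0$, the target is
arbitrary, and the space need not be a Lie algebra or contain a conjugate
of the diagonal algebra, see Example \ref{Ex:Scalar}, part II.
\vskip 0.2cm

{\bf 2. The multiplicative inverse eigenvalue problem}\quad
Friedland \cite{F2} also proved that if no principal minor of
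$M\in\C^{n\times n}$ vanishes, then ${\rm diag}(t)M$ attains every
spectrum. This is the closest predecessor of Theorem \ref{Th:Family}.
Indeed, if $\psi$ is made to vanish at $m$ of the eigenvalues of $L$,
then \eqref{eq:main} becomes a problem of this type, and solvability
follows for generic $L$. The difficulty in Theorem \ref{Th:Family} lies
in the remaining $L$. There are minimal realizations for which each
choice of the $m$ eigenvalues leads to a vanishing principal minor, see
again Example \ref{Ex:Scalar}.
\vskip 0.2cm

{\bf 3. Structured static output feedback}\quad
Let the gain $K$ range over the matrices with a prescribed pattern of
zeros, as in decentralized control. The matrices $BKC$ form a space
spanned by matrices of rank one. Theorem \ref{Th:RankOne} thus says that
if one admissible gain satisfies $BK_0C=I_n$, then for every $A$ the
admissible gains place the spectrum of $A+BKC$ arbitrarily.
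\vskip 0.2cm

{\bf 4. Multilinear differential operators}\quad
The argument does not use determinants. Let $d_1+\cdots+d_r=n+m$ and let
\[
\mathcal B(g_1,\ldots,g_r)=\sum_{j_1+\cdots+j_r=m}
b_{j_1\ldots j_r}\,g_1^{(j_1)}\cdots g_r^{(j_r)}
\]
be a constant coefficient operator with
$\mathcal B(s^{d_1},\ldots,s^{d_r})=s^n$. Then every $\phi\in\cQ$ equals
$\mathcal B(g_1,\ldots,g_r)$ for some monic $g_i$ of degrees $d_i$. To see
this, list all roots of $g_1,\ldots,g_r$ in a vector $t$. By the Leibniz
rule $\mathcal B(g_1,\ldots,g_r)$ has the form \eqref{eq:expand} below,
so Proposition \ref{Pr:Multi} and Lemma \ref{L:Bezout} apply. For the
Wronskian, this is a known consequence of the work of Eisenbud and Harris
\cite{EH}.
\vskip 0.2cm

{\bf 5. Differentials with prescribed residues}\quad
For $m=1$, the condition $s^n\in\Omega(L)$ will be translated into the
existence of a meromorphic differential on the sphere with one zero and
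with given residues. That problem was solved by Gendron and Tahar
\cite{GT} and, for simple poles, independently by Eremenko \cite{Er}. The
solutions were counted in \cite{Su} and \cite{CP}. The arithmetic
condition \eqref{eq:exc} comes from \cite{GT}, and we use their theorem
as a black box. Theorem \ref{Th:Minimal}(b) adds the translation, and the
fact that the same condition allows one to prescribe the {\em positions}
of all the poles of $F_\psi$. The other results do not rely on these
works.

\section{Multiaffine polynomials}\label{sec:Multi}

A polynomial is {\em multiaffine} if it has degree at most one in each
variable. In this section $N\geq n\geq1$ are arbitrary. For
$S\subset\{1,\ldots,N\}$ we write $t^S:=\prod_{i\in S}t_i$ and denote by
$\one_S\in\{0,1\}^N$ the indicator vector of $S$. We also put
$\one:=(1,\ldots,1)$.
\vskip 0.2cm

Let $p(x)=\sum_{|T|=n}c_Tx^T$ be multiaffine and homogeneous of degree
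$n$, with $p(\one)=1$. Expanding the products gives
\begin{equation}\label{eq:expand}
p(s\one-t)=s^n+\sum_{k=1}^n(-1)^kf_k(t)s^{n-k},
\end{equation}
where
\begin{equation}\label{eq:aS}
f_k(t)=\sum_{|S|=k}a_St^S,\qquad\quad
a_S:=\sum_{T\supset S}c_T,\qquad\quad a_\emptyset=1.
\end{equation}

\begin{proposition}\label{Pr:Multi}
For every such $p$, the set of common zeros of $f_1,\ldots,f_n$ in $\C^N$
has codimension $n$.
\end{proposition}

The proof combines two facts about polynomials on the cube $\{0,1\}^N$,
in the manner of Alon and F\"uredi \cite{AF}. The first uses the
particular form of the coefficients $a_S$.

\begin{lemma}\label{L:Cube}
If $g\in\C[z_1,\ldots,z_N]$ has degree less than $n$, then
\[
\sum_{S}(-1)^{|S|}a_S\,g(\one_S)=0.
\]
\end{lemma}

{\bf Proof}\quad By \eqref{eq:aS} the sum equals
\[
\sum_{|T|=n}c_T\sum_{S\subset T}(-1)^{|S|}g(\one_S).
\]
We may assume that $g$ is a monomial. For each $T$ there is then an
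$i\in T$ such that $g$ does not involve $z_i$. In the inner sum, the terms
of $S$ and of $S\cup\{i\}$ cancel for each $S\subset T\setminus\{i\}$.
\qed
\vskip 0.2cm

The second fact turns a zero set of small codimension into a polynomial
of small degree. That polynomial is obtained in the same way as a
multidegree, see \cite[Chapter 8]{MS}, and Step 1 below is an elementary
form of localization at the fixed points of a torus. We use only
Hilbert's syzygy theorem and the relation between the Hilbert series and
dimension, see e.g. \cite{Ei}, \cite{MS}.

\begin{lemma}\label{L:Syzygy}
Let $f_1,\ldots,f_r\in\C[t_1,\ldots,t_N]$ be any multiaffine homogeneous
polynomials of positive degrees, and let $c$ be the codimension of their
set of common zeros. Then there exists $g\in\C[z_1,\ldots,z_N]$, of degree
at most $c$, such that
\begin{itemize}
\item[(i)] $g(\one_S)=0$ whenever the monomial $t^S$ has a non-zero
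coefficient in some $f_k$,
\item[(ii)] $g(0)\neq0$.
\end{itemize}
\end{lemma}

{\bf Proof}\quad Grade the ring
$\mathcal R:=\C[x_1,\ldots,x_N,y_1,\ldots,y_N]$ by $\Z^N\times\Z$, setting
\[
\deg x_i=(\one_{\{i\}},1),\qquad\qquad \deg y_i=(\one_{\{i\}},0).
\]
Since $f_k$ is multiaffine and homogeneous,
\[
\hat f_k:=y_1\cdots y_N\,f_k(x_1/y_1,\ldots,x_N/y_N)
\]
is a homogeneous element of $\mathcal R$, of degree $(\one,\deg f_k)$. The
grading refines the usual one. Hence, by the syzygy theorem, the module
$\mathcal M:=\mathcal R/(\hat f_1,\ldots,\hat f_r)$ has a finite
resolution
\begin{equation}\label{eq:res}
0\longrightarrow\mathcal F_l\longrightarrow\cdots\longrightarrow
\mathcal F_0\longrightarrow\mathcal M\longrightarrow0
\end{equation}
by graded free modules of finite rank, with maps preserving the degree.
Choose homogeneous bases of the $\mathcal F_j$. For a basis element $v$ of
$\mathcal F_j$, of degree $(\alpha_v,b_v)\in\Z^N\times\Z$, put
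\[
\varepsilon_v:=(-1)^j,\qquad\qquad
\omega_v(z):=b_v-\langle\alpha_v,z\rangle .
\]
Summing over the basis elements of all the $\mathcal F_j$, define
\begin{equation}\label{eq:kappa}
\kappa_z(\tau):=\sum_v\varepsilon_ve^{\tau\omega_v(z)}
=\sum_{d\geq0}g_d(z)\frac{\tau^d}{d!},
\qquad\quad
g_d(z):=\sum_v\varepsilon_v\,\omega_v(z)^d .
\end{equation}
Each $g_d$ is a polynomial in $z$ of degree at most $d$. We claim that
$g:=g_c$ satisfies (i) and (ii). This follows from the next two steps.
\vskip 0.2cm

{\em Step 1. If $t^S$ occurs in some $f_k$, then $\kappa_{\one_S}$
vanishes identically.}

Let $\xi\in\C^{2N}$ be the point with $(x_i,y_i)=(1,0)$ for $i\in S$ and
$(x_i,y_i)=(0,1)$ for $i\notin S$. The value $\hat f_k(\xi)$ is the
coefficient of $t^S$ in $f_k$, so it is not zero. Hence the localization
of $\mathcal M$ at $\xi$ is zero. After localizing at $\xi$, the
$\mathcal F_j$ therefore form a bounded exact complex of free modules, and
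such a complex splits. It follows that evaluating its matrices at $\xi$
gives an exact complex of finite dimensional vector spaces.

Now pass to the $\Z$-grading
$(\alpha,b)\mapsto b-\langle\alpha,\one_S\rangle$, in which $v$ has degree
$\omega_v(\one_S)$. The variables that do not vanish at $\xi$, namely
$x_i$ for $i\in S$ and $y_i$ for $i\notin S$, all have degree zero. So
every homogeneous polynomial of non-zero degree vanishes at $\xi$. Thus
the evaluated matrices connect only basis elements of equal degree, and
the evaluated complex is a direct sum of exact complexes, one for each
degree. The Euler characteristic of each of them is zero, that is,
\[
\sum_{v\,:\,\omega_v(\one_S)=\nu}\varepsilon_v=0
\qquad\text{for all }\nu\in\Z .
\]
This gives $\kappa_{\one_S}\equiv0$.
\vskip 0.2cm

{\em Step 2. The function $\kappa_0$ vanishes at $\tau=0$ to order exactly
$c$.}

In \eqref{eq:res}, invert $y_1\cdots y_N$ and then keep only the degrees
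in $\{0\}\times\Z$. Both operations are exact. They turn $\mathcal R$ into
$\C[t]$, where $t_i=x_i/y_i$, with its usual grading. They turn
$\mathcal M$ into $\C[t]/(f_1,\ldots,f_r)$, and $\mathcal F_j$ into a free
$\C[t]$-module with basis elements $y^{-\alpha_v}v$ of degrees $b_v$.
Consequently the Hilbert series of $\C[t]/(f_1,\ldots,f_r)$ is
\[
\frac{\sum_v\varepsilon_vu^{b_v}}{(1-u)^N}.
\]
This ring is non-zero and has dimension $N-c$. So the series has at $u=1$
a pole of order exactly $N-c$ (a finite non-zero value if $c=N$). Hence
the numerator has at $u=1$ a zero of order exactly $c$. For $u=e^\tau$ the
numerator is $\kappa_0(\tau)$.
\qed
\vskip 0.2cm

{\bf Proof of Proposition \ref{Pr:Multi}}\quad
The zero set contains the origin and is defined by $n$ equations, so its
codimension $c$ is at most $n$. Suppose that $c<n$, and take $g$ from
Lemma \ref{L:Syzygy}. By (i), $a_S\,g(\one_S)=0$ for all
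$S\neq\emptyset$. Since $a_\emptyset=1$, Lemma \ref{L:Cube} gives
$g(0)=0$. This contradicts (ii).
\qed

\section{Proof of Theorems \ref{Th:Family} and \ref{Th:RankOne}}
\label{sec:Proof}

The passage from the dimension of one fiber to surjectivity is standard.
We include it in the form we need.

\begin{lemma}\label{L:Bezout}
Let $\Phi=(h_1,\ldots,h_n):\C^d\to\C^n$ be a polynomial map with
$\deg h_k\leq k$, and let $f_k$ be the homogeneous part of $h_k$ of degree
$k$. Assume that $Z:=\{f_1=\cdots=f_n=0\}$ has codimension $n$. Then:
\begin{itemize}
\item[(i)] There is an $n$-dimensional subspace $\cV\subset\C^d$,
depending only on $Z$, such that each translate of $\cV$ meets each fiber
of $\Phi$ in exactly $n!$ points, counted with multiplicity.
\item[(ii)] $\Phi$ is onto, and all irreducible components of its fibers
have dimension $d-n$.
\item[(iii)] $\Phi$ is open in the Euclidean topology.
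\end{itemize}
\end{lemma}

{\bf Proof}\quad (i) As $Z$ is a cone of codimension $n$, a generic
$n$-dimensional subspace $\cV$ satisfies $\cV\cap Z=\{0\}$. On a translate
of $\cV$, the equations $h_k={\rm const}$ have the leading forms
$f_k|_{\cV}$, of degrees $1,\ldots,n$. These have no common non-trivial
zero, so there are no solutions at infinity, and B\'ezout's theorem gives
$n!$ solutions.

(ii) By (i), each fiber is non-empty and its projection to $\C^d/\cV$ is
finite-to-one. So its dimension is at most $d-n$. Since it is defined by
$n$ equations, no component has smaller dimension.

(iii) Through each point passes a translate of $\cV$. The restriction of
$\Phi$ to it is a holomorphic map between spaces of equal dimension with
finite fibers, and such a map is open.
\qed
\vskip 0.2cm

Let now $R_1,\ldots,R_M\in\C^{n\times n}$ satisfy
\begin{equation}\label{eq:R}
{\rm rank}(R_i)\leq1,\qquad\qquad R_1+\cdots+R_M=I_n .
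\end{equation}
The polynomial $p(x):=\det\left(\sum x_iR_i\right)$ is homogeneous of
degree $n$. It is multiaffine by the first condition. By the second,
$p(\one)=1$ and
\[
p(s\one-t)=\det\Big(sI-\sum_i t_iR_i\Big).
\]
Proposition \ref{Pr:Multi} therefore says that
\begin{equation}\label{eq:nil}
\Big\{t\in\C^M~:~\sum_it_iR_i\text{ is nilpotent}\Big\}
\quad\text{has codimension }n.
\end{equation}
\vskip 0.2cm

{\bf Proof of Theorem \ref{Th:Family}}\quad
Let $\mu_1,\ldots,\mu_N$ be the eigenvalues of $L$, and let $R_i$ be the
upper left $n\times n$ block of the spectral projection associated with
$\mu_i$. These projections have rank one and sum to $I_N$, so \eqref{eq:R}
holds with $M=N$. Furthermore,
\begin{equation}\label{eq:Apsi}
A_\psi=\sum_{i=1}^Nt_iR_i,\qquad\qquad t_i:=\psi(\mu_i),
\end{equation}
and $\psi\mapsto t$ is a linear isomorphism from $\cP$ onto $\C^N$. By
\eqref{eq:nil}, Lemma \ref{L:Bezout} applies to
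\begin{equation}\label{eq:Phi}
\Phi:\cP\longrightarrow\cQ,\qquad\qquad\Phi(\psi):=\det(sI-A_\psi).
\end{equation}
This proves (i) and (ii).

If $L$ has a multiple eigenvalue $\mu$, it is similar to an upper
triangular matrix whose first two diagonal entries equal $\mu$. For that
matrix, and $n\geq2$, each $A_\psi$ has the multiple eigenvalue
$\psi(\mu)$.
\qed
\vskip 0.2cm

{\bf Proof of Theorem \ref{Th:RankOne}}\quad
Let $X_1,\ldots,X_r$ be matrices of rank one spanning $\cX$, and write
$I_n=\sum\theta_jX_j$. The list of the $M=3r$ matrices
\[
\theta_jX_j,\qquad X_j,\qquad -X_j\qquad\qquad(j=1,\ldots,r)
\]
satisfies \eqref{eq:R} and spans $\cX$. Taking the inverse image under a
linear surjection preserves codimension. So by \eqref{eq:nil} the
nilpotent matrices have codimension $n$ in $\cX$.

Let $\sigma_k$ denote the sum of the principal minors of order $k$. The
coefficient of $s^{n-k}$ in $\det(sI-A_0-X)$ is $(-1)^k\sigma_k(A_0+X)$.
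It has degree at most $k$ in $X$, and its part of degree $k$ is
$(-1)^k\sigma_k(X)$. Hence Lemma \ref{L:Bezout} applies, with $Z$ the set
of nilpotent matrices in $\cX$. This set does not depend on $A_0$.
\qed
\vskip 0.2cm

For matrix-valued functions, minimality cannot replace the assumption on
the eigenvalues in Theorem \ref{Th:Family}. One double eigenvalue is
enough for the conclusion to fail.

\begin{example}\label{Ex:Double}
Take $n=m=2$ and
\[
L=\left(\begin{array}{cc|cc}
0&1&0&0\\0&0&0&1\\ \hline 1&0&1&0\\0&0&0&2\end{array}\right),
\qquad\qquad
F(s)=\begin{pmatrix}1&s^{-2}\\0&2\end{pmatrix}.
\]
This realization is minimal, and the eigenvalues of $L$ are $0,0,1,2$.
Listing the coordinates in the order $3,1,2,4$ makes $L$ upper triangular.
Thus $\det(sI-A_\psi)=(s-\psi(0))^2$ for every $\psi$.
\qed
\end{example}

\section{Minimal members of the family}\label{sec:Minimal}

In this section $L$ is minimal and $\Phi$ is the map \eqref{eq:Phi}. By
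the rank conditions for controllability and observability, the set
\[
\mathcal U:=\{\psi\in\cP~:~\psi(L)\text{ is minimal}\}
\]
is Zariski open. It contains $\psi(s)=s$, and
$\Omega(L)=\Phi(\mathcal U)$.
\vskip 0.2cm

Multiplying $\psi$ by a constant $\rho\neq0$ preserves minimality and
replaces $\phi=\Phi(\psi)$ by $\rho^n\phi(s/\rho)$. For any $\phi\in\cQ$,
the last polynomial tends to $s^n$ as $\rho\to0$. Therefore
\begin{equation}\label{eq:scale}
\Omega(L)\text{ contains a neighborhood of }s^n
\quad\Longrightarrow\quad\Omega(L)=\cQ .
\end{equation}
\vskip 0.2cm

{\bf Proof of Theorem \ref{Th:Minimal}(a)}\quad
By Lemma \ref{L:Bezout}(iii), $\Omega(L)$ is open in the Euclidean
topology. By Chevalley's theorem it is also constructible, and so it is
Zariski open. If it contains $s^n$, then \eqref{eq:scale} shows that it
equals $\cQ$.
\vskip 0.2cm

Assume now that $L$ is normal. Let $u_i\in\C^n$ consist of the first $n$
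entries of a unit eigenvector associated with $\mu_i$, so that
$R_i=u_iu_i^*$ in \eqref{eq:Apsi}. By observability, the last $m$ entries
of an eigenvector of $L$ are not all zero. Thus $\|u_i\|<1$. Let $W$ be an
irreducible component of the set in \eqref{eq:nil}. It is a cone of
dimension $m$. We claim that no coordinate $t_i$ vanishes identically on
$W$.

Fix $i$. The matrix $\sum_{j\neq i}u_ju_j^*=I_n-u_iu_i^*$ is positive
definite. So there is a set $T$ of $n$ indices, with $i\notin T$, such
that the matrix $U$ with the columns $u_j$, $j\in T$, is non-singular. We
now argue as in \cite{F2}. If $t$ has a non-empty support $S\subset T$,
then $\sum t_jR_j$ is similar to ${\rm diag}(t_j)_{j\in T}\,U^*U$. The sum
of the principal minors of order $|S|$ of this matrix is $t^S$ times a
principal minor of the positive definite matrix $U^*U$. It is not zero,
and so $t\notin W$. Hence the $m$ coordinates $t_j$, $j\notin T$, have the
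origin as their only common zero on $W$. Since $\dim W=m$, this cannot be
achieved by $m-1$ of them. In particular $t_i\not\equiv0$ on $W$, as
claimed.

As $W$ is irreducible, it has a point with no zero coordinate. For the
corresponding $\psi$, the matrix $A_\psi$ is nilpotent and $\psi(L)$ is
non-singular. By \eqref{eq:AL}, $\psi(L)$ is minimal. Thus
$s^n\in\Omega(L)$.
\qed
\vskip 0.2cm

From now on $m=1$. Let $e$ be the last standard unit vector of $\C^N$.
Cramer's rule and the Schur complement formula give
\begin{equation}\label{eq:G}
G_\psi(s):=e^*(sI-\psi(L))^{-1}e
=\frac{\det(sI-A_\psi)}{\det(sI-\psi(L))}=\frac{1}{s-F_\psi(s)}.
\end{equation}
For $\psi(s)=s$ we write $G$. The degree of $G_\psi$ exceeds that of
$F_\psi$ by one. So $\psi(L)$ is minimal if and only if $G_\psi$ has
degree $N$, that is, if and only if the two determinants in \eqref{eq:G}
are coprime; compare \cite[Section 2]{AL}. In particular, if $\mu_i$ is an
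eigenvalue of $L$ of algebraic multiplicity $k_i$, then $G$ has at $\mu_i$
a pole of order $k_i$, with the residue $w_i$ of \eqref{eq:w}. Note that
$w_i\neq0$ when $k_i=1$.

\begin{lemma}\label{L:Residues}
The functions $G_\psi$ with $\psi\in\mathcal U$ are exactly the rational
functions which vanish at infinity and have $q$ distinct poles
$t_1,\ldots,t_q$, of orders $k_1,\ldots,k_q$ and with residues
$w_1,\ldots,w_q$.
\end{lemma}

{\bf Proof}\quad Let $E_i$ be the spectral projection of $L$ associated
with $\mu_i$, and put $Y_i:=(L-\mu_iI)E_i$. Then $Y_i^{k_i}=0$ and
$w_i=e^*E_ie$. By Hermite interpolation, the matrices $\psi(L)$ are
exactly the sums
\[
\sum_{i=1}^q\big(t_iE_i+\eta_i(Y_i)\big),
\]
where $t_i\in\C$ and $\eta_i$ is a polynomial of degree less than $k_i$
with $\eta_i(0)=0$. For such a matrix,
\begin{equation}\label{eq:Gpsi}
G_\psi(s)=\sum_{i=1}^q\Bigg(\frac{w_i}{s-t_i}
+\sum_{j=1}^{k_i-1}\frac{e^*\eta_i(Y_i)^je}{(s-t_i)^{j+1}}\Bigg).
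\end{equation}
This function has degree $N=\sum k_i$ if and only if the $t_i$ are
distinct and the $i$-th summand has a pole of order $k_i$ for each $i$.

It remains to show that for $k:=k_i\geq2$ the numbers
$\pi_j:=e^*\eta_i(Y_i)^je$, $1\leq j\leq k-1$, can be prescribed freely,
subject to $\pi_{k-1}\neq0$. Since $G$ has a pole of order $k$ at $\mu_i$,
we have $\gamma:=e^*Y_i^{k-1}e\neq0$. Write
$\eta_i(y)=\beta_1y+\cdots+\beta_{k-1}y^{k-1}$. Then
$\pi_{k-1}=\gamma\beta_1^{k-1}$, and for $2\leq l\leq k-1$,
\[
\pi_{k-l}=(k-l)\gamma\beta_1^{k-l-1}\beta_l
+(\text{a polynomial in }\beta_1,\ldots,\beta_{l-1}).
\]
These equations can be solved successively for $\beta_1\neq0$,
$\beta_2,\ldots,\beta_{k-1}$.
\qed
\vskip 0.2cm

Thus the members of degree $n$ of the family of $F$ are determined by the
pairs $(k_i,w_i)$. Condition \eqref{eq:exc} and $\sum w_i=1$ force
$\delta\leq n$ and $|w_i|\leq n$. So in each degree there are only
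finitely many exceptional families. There is at least one for each
$n\geq2$, with the indices $(1,\ldots,1,1-n)$.
\vskip 0.2cm

The next lemma is related to the operation of breaking up a zero of a
differential, see \cite[Proposition 2.4]{GT}. Here we have to control the
positions of the new zeros.

\begin{lemma}\label{L:Deadbeat}
If $m=1$ and $s^n\in\Omega(L)$, then $\Omega(L)=\cQ$.
\end{lemma}

{\bf Proof}\quad A polynomial in $\psi(L)$ is a polynomial in $L$, so we
may assume that $A$ itself is nilpotent. Then $G=s^n/\chi$, where
$\chi(s):=\det(sI-L)$ and $\chi(0)\neq0$. For $h\in\cP$ put
\[
H_h(s):=e^*(sI-L)^{-1}h(L)e .
\]
The difference $hG-H_h$ is a polynomial and $H_h(\infty)=0$. So
$H_h=r_h/\chi$, where $r_h$ is the remainder of $s^nh(s)$ modulo $\chi$.
In particular $\deg r_h\leq n$, and $r_h=0$ only if $h=0$.

Consider the matrices $L+\epsilon h(L)$, and let a dot denote the
derivative at $\epsilon=0$. Differentiating the resolvent gives
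\[
\dot G=e^*(sI-L)^{-2}h(L)e=-H_h' .
\]
Suppose that $h$ lies in the kernel of the differential of $\Phi$ at
$\psi(s)=s$. Then \eqref{eq:G} also gives $\dot G=-s^n\dot\chi/\chi^2$, so
$H_h'$ vanishes at the origin to order at least $n$. If moreover
$H_h(0)=0$, then $s^{n+1}$ divides $r_h$, and therefore $h=0$. Thus the
linear functional $h\mapsto H_h(0)$ is injective on the kernel, which has
dimension at most one.

As $\dim\cP=n+1$, the differential is onto. By the implicit function
theorem, $\Phi(\mathcal U)$ contains a neighborhood of $s^n$. Now apply
\eqref{eq:scale}.
\qed
\vskip 0.2cm

Finally, we quote the case of \cite[Th\'eor\`eme 1.2]{GT} with one zero
and at least one simple pole.

\begin{theorem}[Gendron and Tahar]\label{Th:GT}
Let $n\geq1$, and let $k_0=1,k_1,\ldots,k_q$ be positive integers with sum
$n+2$. Let $r_0,\ldots,r_q\in\C$ have sum zero, with $r_i\neq0$ whenever
$k_i=1$. Consider meromorphic differentials on the Riemann sphere with a
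single zero, of order $n$, and with $q+1$ distinct poles, of orders $k_i$
and residues $r_i$. No such differential exists if all $k_i$ equal one and
$(r_0,\ldots,r_q)$ is a complex multiple of an integer vector, with
greatest common divisor one, whose positive entries sum to at most $n$. In
all other cases one exists.
\end{theorem}

{\bf Proof of Theorem \ref{Th:Minimal}(b)}\quad
Lemma \ref{L:Deadbeat} gives (i)$\,\Longleftrightarrow\,$(ii).
\vskip 0.2cm

(ii)$\,\Longleftrightarrow\,$(iii)\quad By \eqref{eq:G} and Lemma
\ref{L:Residues}, condition (ii) holds if and only if there are distinct
non-zero $t_1,\ldots,t_q$ such that the differential
\begin{equation}\label{eq:omega}
\frac{s^n\,ds}{\prod_{i=1}^q(s-t_i)^{k_i}}
\end{equation}
has residue $w_i$ at $t_i$ for all $i$. This differential has a single
zero, and at infinity a simple pole with residue $-1$. So it is as in
Theorem \ref{Th:GT}, with
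\[
(r_0,\ldots,r_q)=(-1,w_1,\ldots,w_q).
\]
Conversely, take any differential as in Theorem \ref{Th:GT} with these
data. Move its zero to the origin, and its pole numbered $0$ to infinity,
by a M\"obius transformation. It becomes a constant multiple of
\eqref{eq:omega}, and the residue at infinity shows that the constant is
one.

The vector $(-1,w_1,\ldots,w_q)$ is a multiple of an integer vector if and
only if all $w_i$ are rational. The integer vectors with greatest common
divisor one on this line are then $\pm\delta(-1,w_1,\ldots,w_q)$. For
either sign, the positive entries sum to $\delta\sum_{w_i>0}w_i$. Also,
all $k_i$ equal one if and only if $q=n+1$. Hence the differential fails
to exist exactly when $F$ is exceptional.
\vskip 0.2cm

It remains to see that \eqref{eq:main} is always solvable. If $F$ is not
exceptional, this follows from (i). If $F$ is exceptional, the eigenvalues
of $L$ are distinct and Theorem \ref{Th:Family} applies.
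\qed

\begin{example}\label{Ex:Scalar}
{\bf I.} Consider the function and minimal realization
\[
F(s)=\frac{2s}{s^2+1},\qquad\qquad
L=\left(\begin{array}{rr|r}0&1&0\\-1&0&1\\ \hline0&2&0\end{array}\right).
\]
Here
\[
G(s)=\frac1{s-1}+\frac1{s+1}-\frac1s ,
\]
so the indices are $(1,1,-1)$ and $F$ is exceptional. With
$t_1=\psi(1)$, $t_2=\psi(-1)$ and $t_3=\psi(0)$, formulas \eqref{eq:G} and
\eqref{eq:Gpsi} give
\[
\det(sI-A_\psi)=(s-t_3)^2-(t_1-t_3)(t_2-t_3).
\]
Every monic quadratic is attained, in agreement with Theorem
\ref{Th:Family}. A double root, however, forces $t_3=t_1$ or $t_3=t_2$,
and minimality is lost. The set $\Omega(L)$ consists exactly of the
quadratics with distinct roots.
\vskip 0.2cm

{\bf II.} Let $n\geq3$, and let $L$ be a minimal realization of a scalar
function with $n+1$ distinct fixed points and $w_1=w_2=1$. We check that
neither of Friedland's theorems applies directly to the space $\cX$ of the
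matrices $A_\psi$.

Write the spectral projections as
$E_i=\left(\begin{smallmatrix}u_i\\ \xi_i\end{smallmatrix}\right)
(v_i^T~~\zeta_i)$. Then $R_i=u_iv_i^T$ and $\xi_i\zeta_i=w_i\neq0$.
Moreover,
\[
v_i^Tu_i=1-w_i,\qquad\qquad v_i^Tu_j=-\zeta_i\xi_j\neq0\quad(i\neq j).
\]
If $t$ is supported on a set $T$ of $n$ indices, then $\sum t_iR_i$ has
the same characteristic polynomial as
${\rm diag}(t_i)_{i\in T}\,(v_i^Tu_j)_{i,j\in T}$. Each such $T$ contains
$1$ or $2$, so the second factor has a zero diagonal entry. Thus the
hypothesis of the multiplicative theorem fails for every $T$.

Up to a factor, the only linear relation among the $u_i$ is
$\sum\zeta_iu_i=0$. So any $n$ of the $u_i$ are independent, and the same
holds for the $v_i$. Hence the rank of $\sum t_iR_i$ is the number of
non-zero $t_i$ if that number is at most $n$, and is at least $n-1\geq2$
otherwise. The only matrices of rank one in $\cX$ are therefore the
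multiples of the $R_i$. As $R_iR_j\neq0$ for $i\neq j$, the space $\cX$
contains no conjugate of the diagonal algebra.
\qed
\end{example}

For $m\geq2$ and distinct eigenvalues, Theorem \ref{Th:Minimal}(a) reduces
pole placement without cancellation to the single target $s^n$. We do not
know an explicit criterion, analogous to \eqref{eq:exc}, for this target
to be missed.

\end{document}
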